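\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\def\veps{\varepsilon}

\title{Sharp Bounds on the Movement of Outliers Along the Threshold Path of Huber Loss Regression and Smoothed Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how irregularly Huber loss regression and Huber-smoothed quantile regression can approach their limits when the threshold decreases and a convex penalty is held fixed. An observation changes side when it turns from a positive outlier into a negative one, or conversely. Over data sets with $n$ observations and any number of predictors, the largest total number of side changes is of order $n\ln^2 n$. For a single observation at quantile level $\tau$, it is $\tau(1-\tau)n-\frac12\{\tau^2+(1-\tau)^2\}\ln n+O(1)$. Of the $3^n$ outlier patterns, the largest number on one path is of order $2^n$. The upper bounds hold for every convex penalty, and we construct matching examples for every elastic-net penalty with a positive lasso weight. The first bound and the leading term of the second are also attained without a penalty. We show that the bounds fail if the penalty level varies along the path.
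\end{abstract}

\section{Introduction}

Let $(x_i,y_i)$, $i=1,\ldots,n$, be regression data with $x_i\in\mathbb{R}^p$, and write $r_i=y_i-\beta_0-x_i^\top\beta$. We study the problem
\begin{equation}\label{problem}
\min_{\beta_0,\beta}\ \frac1n\sum_i\{h_\gamma(r_i)+(2\tau-1)r_i\}+\lambda P(\beta),
\end{equation}
where $0<\tau<1$, $\lambda\ge0$, and $h_\gamma$ is the loss of \citet{huber} with threshold $\gamma>0$,
\[
h_\gamma(t)=\begin{cases}t^2/(2\gamma),&|t|\le\gamma,\\ |t|-\gamma/2,&|t|>\gamma.\end{cases}
\]
The penalty $P$ is a finite convex function for which the minimum is attained. Our examples use the elastic net \citep{zou},
\[
P_\alpha(\beta)=\alpha\|\beta\|_1+(1-\alpha)\|\beta\|_2^2/2 .
\]
For $\tau=1/2$, problem \eqref{problem} is penalized Huber loss regression. For general $\tau$ it is, up to a factor of two in $\lambda$, the approximation through which \citet{yi} compute penalized quantile regression.

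To justify the approximation, \citet[Theorems 3.1 and 3.3]{yi} proved that, for fixed $\lambda$, cluster points of the solutions as $\gamma\to0$ solve the quantile or least absolute deviations (LAD) problem. Their Theorem 3.4 recovers least squares as $\gamma\to\infty$ when $\lambda$ is replaced by $\lambda/\gamma$, and they regard the intermediate solutions as a spectrum of fits joining the two methods. These theorems concern the ends of the path. We ask how far they can be strengthened to statements about the whole path that hold for all data. In particular, a Huber fit labels each observation as a positive outlier, a negative outlier or an inlier, and we want to know how much the labels can depend on $\gamma$.

The unpenalized path has a long history. \citet{clark} analyzed its structure, \citet{clarkosborne} computed the estimator by continuation in $\gamma$, and \citet{madsen} and \citet{chen} used decreasing thresholds in finite algorithms for LAD and quantile regression. Its dual is a quadratically regularized linear program. For such programs, \citet{gonzalez} characterized the polytopes on which a path never leaves a face that it has entered. That result decides whether monotonicity can fail, but does not measure the failure. Recent work on the penalized problem, such as \citet{kim}, fixes $\gamma$ and varies $\lambda$.

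Worst cases are better understood for other paths. \citet{murty} and \citet{gartner} gave exponential examples for parametric linear programming and the support vector machine. \citet{mairal} showed that the lasso path can have exactly $(3^p+1)/2$ segments, so that it visits about half of all sign patterns. \citet{bolte} constructed a Tikhonov path of infinite length, and \citet{qian} characterized the regularization paths of a given loss when the convex penalty may be chosen freely. We are not aware of a published bound on how often an outlier can change side, or of one showing that the threshold path must miss almost all of the $3^n$ outlier patterns whatever the number of predictors.

In this paper, we show that one standard inequality is the only constraint on the scores along the path, provided that auxiliary observations may be added. Two of them suffice for the elastic net with $\lambda\alpha>0$. Questions about the worst case then become extremal problems for sequences in a box, and we solve three of them. For Huber loss regression with any such fixed penalty, one observation can change side $(n-\ln n)/4+O(1)$ times and no more. The average number of changes per observation is at most of order $\ln^2n$, and this order is attained, even on the unpenalized path from least squares to LAD. The squared logarithm has the same origin as in the Rademacher--Menshov theorem on orthogonal series. Finally, for $n\ge4$ the largest number of outlier patterns on a penalized path lies between $2^n/8$ and $9\cdot2^n/4$.

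Section \ref{sec_scores} describes the possible score paths. Section \ref{sec_sides} treats side changes, Section \ref{sec_patterns} counts patterns, and Section \ref{sec_disc} discusses the scope of the results. All proofs are in the appendices.

\section{Score Paths for Huber Loss Regression and Quantile Regression}\label{sec_scores}

\subsection{Background on Scores and the KKT Conditions}

Throughout, $\|\cdot\|$ is the Euclidean norm, $X_j$ is the $j$th column of the design matrix $X$, and
\[
B=[2\tau-2,\,2\tau],\qquad \tau_0=\min(\tau,1-\tau).
\]
Constants in asymptotic statements about $n$ may depend on $\tau$. Except in Section \ref{sec_lambda}, only $\gamma$ varies.

Given a minimizer of \eqref{problem}, let $d_i(\gamma)=h_\gamma'(r_i)\in[-1,1]$, and call
\[
u(\gamma)=d(\gamma)+(2\tau-1)\one\in B^n
\]
the \emph{score}. The Karush--Kuhn--Tucker (KKT) conditions, which are necessary and sufficient, read
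\begin{equation}\label{kkt}
\one^\top u=0,\qquad X^\top u\in n\lambda\,\partial P(\beta).
\end{equation}
For the elastic net and $\beta\ge0$, the second condition means that $X_j^\top u=n\lambda\{\alpha+(1-\alpha)\beta_j\}$ if $\beta_j>0$, and $|X_j^\top u|\le n\lambda\alpha$ if $\beta_j=0$.

The threshold is a Tikhonov parameter in the dual of \eqref{problem}. The next lemma is the usual monotonicity inequality for such a parameter, and we claim no novelty for it.

\begin{lemma}\label{mono}
The score does not depend on the choice of minimizer, and $\|u(\gamma)\|^2\le4\tau(1-\tau)n$. If $\gamma>\gamma'$, $u=u(\gamma)$ and $u'=u(\gamma')$, then
\begin{equation}\label{energy}
\frac{\gamma+\gamma'}{\gamma-\gamma'}\,\|u'-u\|^2\le\|u'\|^2-\|u\|^2 .
\end{equation}
Inequality \eqref{energy} also holds with $d$ in place of $u$.
\end{lemma}

\begin{definition}
A sequence $u^1,\ldots,u^N$ in $B^m$ is \emph{outward} if each $u^k$ has coordinate sum zero and
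\[
\ip{u^k}{u^l-u^k}>0\quad\text{for all }k<l .
\]
\end{definition}

The displayed condition is equivalent to $\|u^l-u^k\|^2<\|u^l\|^2-\|u^k\|^2$. Hence distinct scores, listed in order of decreasing threshold, are outward.

\subsection{Realization of Outward Sequences}

We say that a data set \emph{realizes} $u^1,\ldots,u^N\in B^m$ if there are thresholds $\gamma_1>\cdots>\gamma_N$ such that the first $m$ coordinates of $u(\gamma_k)$ equal $u^k$ for every $k$. To realize an outward sequence, we give its terms heights that make them the vertices of a polytope in one more dimension. With rapidly decreasing thresholds, the dual solution visits these vertices in turn. The constraints can be supplied either by penalized predictors or by auxiliary observations.

\begin{theorem}\label{realize}
Let $u^1,\ldots,u^N\in B^m$ be outward, with $N\ge2$.
\begin{enumerate}[(i)]
\item For the elastic net with any $\lambda>0$ and $\alpha\in(0,1]$, the sequence is realized by a data set with $n=m+2$ and $p=N$. The two additional scores can be made arbitrarily small.
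\item For $\lambda=0$, it is realized by a data set with $n=m+\lceil(N+1)/(1-\tau)\rceil$ for which $(\one\ X)$ has full column rank.
\end{enumerate}
\end{theorem}

Appending zero coordinates preserves outwardness, so any larger $n$ is also possible.

\subsection{Convergence}

Lemma \ref{mono} adds a quantitative statement to the limit theorems of \citet{yi}, and Theorem \ref{realize} shows that its exponent cannot be lowered.

\begin{theorem}\label{variation}
The score converges as $\gamma\to0$, and every decreasing sequence of thresholds satisfies
\[
\sum_k\|u(\gamma_{k+1})-u(\gamma_k)\|^2\le4\tau(1-\tau)n .
\]
For the elastic net with $\lambda>0$ and $\alpha\in(0,1]$, the corresponding sums with any exponent $q\in(0,2)$ are unbounded over data sets with $n=5$.
\end{theorem}

This has a consequence for screening. Suppose that $\|X_j\|^2\le n$ for all $j$, and let $c_j(\gamma)=-X_j^\top u(\gamma)/n$. Then $\sum_k\max_j|c_j(\gamma_{k+1})-c_j(\gamma_k)|^2\le1$. For the elastic net, consider discarding predictor $j$ at $\gamma_{k+1}$ whenever $|c_j(\gamma_k)|<\lambda\alpha-\delta$. On any decreasing grid, this rule discards a nonzero coefficient at no more than $\delta^{-2}$ grid points.

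\subsection{Comparison with Paths on Which $\lambda$ Varies}\label{sec_lambda}

\citet{yi} use the penalty level $\lambda$ for the LAD limit and $\lambda/\gamma$ for the least squares limit, and their quantile algorithm lowers $\lambda$ and $\gamma$ together. The distinction matters, because a changing penalty level removes the outward constraint.

\begin{theorem}\label{free}
Let $\tau=1/2$ and $P=P_1$. Take any distinct $\lambda_1,\ldots,\lambda_N>0$, any $\gamma_1,\ldots,\gamma_N>0$, and any $u^1,\ldots,u^N\in[-1,1]^m$ with coordinate sums zero. There is a data set with $n=m+4$ and $p=N$ whose first $m$ scores at $(\lambda_k,\gamma_k)$ equal $u^k$ for every $k$.
\end{theorem}

\section{Side Changes of Outliers}\label{sec_sides}

Observation $i$ is a \emph{positive outlier} at $\gamma$ if $r_i\ge\gamma$, a \emph{negative outlier} if $r_i\le-\gamma$, and an \emph{inlier} otherwise. These labels are determined by $d_i(\gamma)$, so all minimizers give the same labels.

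\begin{definition}
The number of \emph{side changes} $K_i$ is the largest $k$ for which there are $\gamma_0>\cdots>\gamma_k$ such that $d_i(\gamma_0),\ldots,d_i(\gamma_k)$ alternate between $1$ and $-1$. We set $K_i=0$ if observation $i$ is never an outlier.
\end{definition}

\subsection{The Total over All Observations}

A side change raises $\|u\|^2$ by more than $4$, so $K_i<\tau(1-\tau)n$. One might expect the same argument to bound $\sum_iK_i$ by a multiple of $n$. It does not, because changes of different observations can overlap. If each change is spread over about $\ln n$ scales, its squared increment at any one scale is only about $1/\ln^2n$. This is the mechanism in the example of \citet{menshov} for orthogonal series. In the other direction, the dyadic argument of \citet{rademacher} and Menshov, in the variational form found in \citet{lewko}, shows that nothing more can be gained.

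\begin{theorem}\label{total}
\begin{enumerate}[(i)]
\item For every data set and every convex penalty,
\[
\sum_{i=1}^nK_i\le2n(\log_2n+4)^2 .
\]
\item There is $c=c(\tau)>0$ with the following property for all sufficiently large $n$. For the elastic net with any $\lambda>0$ and $\alpha\in(0,1]$, some data set with $p=O(\sqrt n\ln^2n)$ has at least $cn$ observations with $K_i\ge c\ln^2n$. The same holds for $\lambda=0$ with some $p<n$.
\end{enumerate}
\end{theorem}

\subsection{A Single Observation}

When one score crosses $B$, outwardness forces the vector of the remaining scores to grow. The least possible growth obeys a scalar recursion, and solving it gives the worst case up to an additive constant. Let
\[
k_n=\tau(1-\tau)n-\tfrac12\{\tau^2+(1-\tau)^2\}\ln n .
\]

\begin{theorem}\label{single}
There is $C=C(\tau)$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}[(i)]
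\item For every data set and every convex penalty, $\max_iK_i\le k_n+C$.
\item For the elastic net with any $\lambda>0$ and $\alpha\in(0,1]$, some data set with $p<n$ has $K_1\ge k_n-C$.
\item For $\lambda=0$, some data set with $p<n$ has $K_1\ge\tau(1-\tau)n-Cn^{2/3}$.
\end{enumerate}
\end{theorem}

These examples also show that the constant $4\tau(1-\tau)$ in Theorem \ref{variation} is asymptotically optimal. In contrast, Theorem \ref{free} with $m=2$ gives arbitrarily many side changes with six observations once $\lambda$ is allowed to vary.

\section{The Number of Outlier Patterns}\label{sec_patterns}

The \emph{outlier pattern} at $\gamma$ is the vector in $\{-1,0,1\}^n$ that records the labels. On a stretch of the path where $\|d\|^2$ grows by less than $4$, no observation changes side, so at most $2^n$ patterns occur. This gives a bound of order $n2^n$. The factor $n$ can be removed, because few patterns are within reach while $\|d\|$ is small. For the lower bound we embed a parametric linear program of the type constructed by \citet{murty} in the KKT conditions.

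\begin{theorem}\label{patterns}
\begin{enumerate}[(i)]
\item For every data set, every convex penalty and every $E\ge0$, at most $58\cdot2^E$ patterns occur at thresholds with $\|d(\gamma)\|^2\le E$. Fewer than $\frac94\cdot2^n$ patterns occur on the whole path.
\item Suppose that $n\tau_0\ge2$. For the elastic net with any $\lambda>0$ and $\alpha\in(0,1]$, some data set with $p=n-3$ has at least $2^{n-3}$ patterns.
\end{enumerate}
\end{theorem}

The first bound involves neither $n$ nor $p$. Since $\|d\|$ is monotone, a single fit at $\gamma$ bounds the number of patterns at all larger thresholds.

The base $2$ is specific to a fixed penalty. A pattern $s\in\{-1,0,1\}^m$ belongs to a vector in $[-1,1]^m$ with sum zero whenever $|\sum_is_i|$ is smaller than the number of zeros in $s$. By the law of large numbers, almost all patterns qualify. Theorem \ref{free} therefore gives $(1-o(1))3^{n-4}$ patterns, using exponentially many predictors, when the lasso level is $\lambda/\gamma$.

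\section{Discussions}\label{sec_disc}

At a fixed penalty level, the limit theorems for the Huber approximation extend to bounds on the entire path, and our examples show where such bounds must stop. These are worst-case results. The examples have unstandardized predictors, and they say nothing about typical data or about the iteration count of a particular solver.

Some extreme scaling is unavoidable. The factor in \eqref{energy} is at least $2/\ln(\gamma/\gamma')$. By the Cauchy--Schwarz inequality, $k$ side changes of one observation within $[\gamma_{\min},\gamma_{\max}]$ therefore require
\[
2k^2\le\tau(1-\tau)\,n\ln(\gamma_{\max}/\gamma_{\min}).
\]
A linear number of changes thus needs an exponentially wide range of thresholds.

We have not determined the worst case for a fixed number of predictors or for the pure ridge penalty. For $\lambda=0$, we have determined neither the second-order term in Theorem \ref{single} nor the order of the number of patterns.

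\appendix
\section*{Appendices}

\section{Background on Polytopes}

We use two facts about projections of polytopes. The first is the theorem of \citet{shitov}, which is needed only for Theorem \ref{single}(iii).

\begin{lemma}\label{polygon}
A convex polygon with $N$ vertices is an affine image of a polytope with at most $147N^{2/3}$ facets.
\end{lemma}

The second is standard. Place polytopes $Q_1,Q_2$ of positive dimension, with $s_1$ and $s_2$ facets, in skew affine subspaces. Their convex hull, called the join, has $s_1+s_2$ facets. Affine maps on $Q_1$ and $Q_2$ extend to one affine map on the join, whose image is the convex hull of the two images.

\section{Construction of Data Sets from Score Sequences}

\begin{lemma}\label{heights}
For an outward sequence $u^1,\ldots,u^N$, there are $\gamma_1>\cdots>\gamma_N>0$ and real numbers $\phi_1,\ldots,\phi_N$ such that
\begin{equation}\label{lift}
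\phi_l-\phi_k-\gamma_k\ip{u^k}{u^l-u^k}<0\quad\text{for all }l\ne k .
\end{equation}
\end{lemma}

\begin{proof}
Take $\gamma_k=\delta^{2k}$ and $\phi_k=-\delta^{2k+1}$, divide the left side by $\gamma_k$, and let $\delta\downarrow0$. For $l>k$ the limit is $-\ip{u^k}{u^l-u^k}<0$. For $l<k$ it is $-\infty$.
\end{proof}

\begin{lemma}\label{unpen}
In the setting of Lemma \ref{heights}, let $N\ge2$, and suppose that the convex hull of the points $(u^k,\phi_k)$ is an affine image of a polytope $Q$ with $s$ facets. Then the sequence is realized with $\lambda=0$, $n=m+\lceil(s+1)/(1-\tau)\rceil$, and $(\one\ X)$ of full column rank.
\end{lemma}

\begin{proof}
Write the affine map as $q\mapsto(w(q),\phi(q))$. Write $Q=\{q\in\operatorname{aff}Q:v(q)\ge0\}$, where $v$ is affine with values in $\mathbb{R}^s$. Since $Q$ is bounded, $v$ is injective on $\operatorname{aff}Q$. Let $t=n-m-s-1$, so that $t\ge\tau(s+1)/(1-\tau)$, and define
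\[
U(q)=\Bigl(w(q),\ 2\tau\one_s-\veps v(q),\ -\frac{2\tau(s+1)-\veps\one^\top v(q)}{t}\one_t,\ 2\tau\Bigr).
\]
These vectors have sum zero, and $U(Q)\subset B^n$ for small $\veps>0$. Let $\mathcal U$ be their linear span. Choose $X$ so that the columns of $(\one\ X)$ form a basis of $\mathcal U^\perp$, and put $\mathcal K=B^n\cap\mathcal U$.

For any response $y$, the score $u(\gamma)$ lies in $\mathcal K$ by \eqref{kkt}. The vector $r-\gamma d$ is normal to $B^n$ at $u(\gamma)$, and both $y-r$ and $u-d$ lie in $\mathcal U^\perp$. Hence $u(\gamma)$ is the projection of $y/\gamma$ on $\mathcal K$, that is, the unique $u\in\mathcal K$ with
\begin{equation}\label{proj}
\ip{y-\gamma u}{W-u}\le0\quad\text{for all }W\in\mathcal K .
\end{equation}

A vector of $\mathcal U$ with last coordinate $2\tau$ is an affine combination of vectors $U(q)$. It therefore equals $U(q)$ for some $q\in\operatorname{aff}Q$, and if it lies in $B^n$ then $v(q)\ge0$. Thus $U(Q)$ is exactly the face of $\mathcal K$ on which the last coordinate is $2\tau$. Since $U$ is injective and has a nonzero constant coordinate, there is $y^0$ with $\ip{y^0}{U(q)}=\phi(q)$ for all $q$.

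Let $Q_k\subset Q$ be the preimage of $(u^k,\phi_k)$, and let $U^k$ be the point of least norm in $U(Q_k)$. We claim that, for small $\veps$,
\[
\ip{y^0-\gamma_kU^k}{U(q)-U^k}\le0
\]
at every vertex $q$ of $Q$, and hence on $Q$. For $q\in Q_k$ this follows from the choice of $U^k$, since $\phi$ is constant on $Q_k$. At any other vertex, the left side equals
\[
\phi(q)-\phi_k-\gamma_k\ip{u^k}{w(q)-u^k}+O(\veps).
\]
The main term does not depend on $\veps$. It is negative by \eqref{lift}, because $(w(q),\phi(q))$ is a convex combination of the points $(u^l,\phi_l)$ with positive weight on some $l\neq k$. This proves the claim.

Fix such an $\veps$ and let $y=y^0+\Lambda e_n$. With $(\gamma,u)=(\gamma_k,U^k)$, inequality \eqref{proj} holds on the face $U(Q)$ for every $\Lambda$. It holds at the finitely many other vertices of $\mathcal K$ for large $\Lambda$. Hence $u(\gamma_k)=U^k$ for all $k$.
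\end{proof}

\subsection*{Proof of Theorem \ref{realize}.}

\begin{proof}
Part (ii) is Lemma \ref{unpen} with $Q$ a simplex with $N$ vertices.

For (i), take $\gamma_k,\phi_k$ from Lemma \ref{heights}, fix any $\eta\in(0,\tau_0]$, and put
\[
U^k=(u^k,\ \eta+\veps\phi_k,\ -\eta-\veps\phi_k),\qquad y^0=\frac1{2\veps}(0,\ldots,0,1,-1),
\]
\[
r^k=\gamma_k\{U^k-(2\tau-1)\one\},\qquad z^k=y^0-r^k .
\]
For small $\veps$, the vector $U^k$ lies in $B^n$, has sum zero, and is the score of the residual vector $r^k$ at threshold $\gamma_k$. Moreover,
\[
\ip{z^k}{U^l}=\eta/\veps+\phi_l-\gamma_k\ip{u^k}{u^l}-2\gamma_k\eta^2+O(\veps).
\]
By \eqref{lift}, we can fix $\veps$ so that $0<\ip{z^k}{U^l}<\ip{z^k}{U^k}$ for all $l\ne k$.

For $\nu>0$, let $b_k$ be the positive root of $n\lambda b\{\alpha+(1-\alpha)b\}=\nu\ip{z^k}{U^k}$. Define the data by $y=\nu y^0$ and $X_k=\nu z^k/b_k$. Then
\[
X_k^\top U^l=n\lambda\{\alpha+(1-\alpha)b_k\}\,\frac{\ip{z^k}{U^l}}{\ip{z^k}{U^k}} .
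\]
Since $b_k\to0$ as $\nu\to0$, for small $\nu$ this lies in $(0,n\lambda\alpha)$ whenever $k\ne l$. At threshold $\nu\gamma_l$, the coefficients $\beta_0=0$, $\beta=b_le_l$ have residual $\nu r^l$ and score $U^l$, and so they satisfy \eqref{kkt}.
\end{proof}

\subsection*{Proof of Theorem \ref{free}.}

\begin{proof}
Choose $T>\max_k1/\lambda_k$ and write $1/\lambda_k=T\sin\theta_k$, with distinct $\theta_k\in(0,\pi/2)$. Choose $c>0$ such that all $\eta_k=c\cot\theta_k$ are below $1$, and choose $D>\max_k\tan\theta_k$. Put
\[
U^k=(u^k,\eta_k,-\eta_k,1,-1),\qquad y=\Lambda(0,\ldots,0,1/c,-1/c,D,-D),
\]
\[
r^k=\bigl(\gamma_ku^k,\ \gamma_k\eta_k,\ -\gamma_k\eta_k,\ \Lambda(D-\tan\theta_k),\ -\Lambda(D-\tan\theta_k)\bigr),
\]
and $z^k=y-r^k$. For large $\Lambda$, the score of $r^k$ at $\gamma_k$ is $U^k$. As $\Lambda\to\infty$,
\[
\ip{z^k}{U^l}/\lambda_l=2\Lambda T\cos(\theta_k-\theta_l)/\cos\theta_k+O(1).
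\]
For large $\Lambda$ this is positive and is largest at $l=k$. Let $b_k=\ip{z^k}{U^k}/(n\lambda_k)$ and $X_k=z^k/b_k$. Then $0<X_k^\top U^l\le n\lambda_l$, with equality for $k=l$. Hence $\beta_0=0$, $\beta=b_le_l$ satisfies \eqref{kkt} at $(\lambda_l,\gamma_l)$.
\end{proof}

\section{Proofs of the Bounds}

\subsection*{Proof of Lemma \ref{mono}.}

\begin{proof}
Take any minimizers at $\gamma\ge\gamma'$, and let $\Delta=u'-u=d'-d$. The number $r_i-\gamma d_i$ is nonnegative if $d_i=1$, nonpositive if $d_i=-1$, and zero otherwise. The same holds at $\gamma'$, so
\[
\ip{r-\gamma d}{\Delta}\le0\le\ip{r'-\gamma'd'}{\Delta}.
\]
By \eqref{kkt} and the monotonicity of $\partial P$, we have $\one^\top\Delta=0$ and $\ip{r'-r}{\Delta}=-\ip{\beta'-\beta}{X^\top\Delta}\le0$. It follows that $\ip{\gamma'd'-\gamma d}{\Delta}\le0$, or
\[
\gamma'\|\Delta\|^2\le(\gamma-\gamma')\ip{d}{\Delta}=(\gamma-\gamma')\ip{u}{\Delta}.
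\]
Taking $\gamma=\gamma'$ gives uniqueness. For $\gamma>\gamma'$, substituting into $\|u'\|^2-\|u\|^2=2\ip u\Delta+\|\Delta\|^2$ gives \eqref{energy}, and likewise for $d$. Finally, every $u\in B^n$ with sum zero satisfies
\begin{equation}\label{box}
4\tau(1-\tau)n-\|u\|^2=\sum_i(2\tau-u_i)(u_i+2-2\tau)\ge0 .
\end{equation}
\end{proof}

\subsection*{Proof of Theorem \ref{variation}.}

\begin{proof}
The bound follows by summing \eqref{energy}. Since $\|u(\gamma)\|^2$ is monotone and bounded, \eqref{energy} also gives the Cauchy property as $\gamma\to0$.

Let $a,b\in\mathbb{R}^3$ be orthonormal vectors with coordinate sums zero, and set
\[
u^j=\tau_0\Bigl\{\frac{(-1)^j}{3\sqrt N}\,a+\frac{1+j/N}{2}\,b\Bigr\},\qquad j=0,\ldots,N .
\]
These vectors have norm below $2\tau_0$, so they lie in $B^3$. For $j<l$,
\[
\ip{u^j}{u^l-u^j}\ge\tau_0^2\Bigl(\frac1{4N}-\frac2{9N}\Bigr)>0 .
\]
Theorem \ref{realize}(i) realizes the sequence with $n=5$. The sum of the $q$th powers of the increments is at least $N\{2\tau_0/(3\sqrt N)\}^q$, which is unbounded in $N$.
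\end{proof}

\subsection*{Proof of Theorem \ref{total}.}

\begin{proof}
(i) Let $J=\lceil\log_2(4n)\rceil$, and cut $[0,n]$ into $2^J$ consecutive cells of length at most $1/4$. For each cell that contains a value of $\|u(\gamma)\|^2$, select one such score. List the selected scores by increasing norm as $g^0,g^1,\ldots$, repeating the last one until the index reaches $2^J$. By \eqref{energy}, every score is within distance $1/2$ of the score selected from its cell.

For a dyadic interval $I=[a2^j,(a+1)2^j]\subset[0,2^J]$, with integers $a\ge0$ and $0\le j\le J$, let $\Delta^I=g^{(a+1)2^j}-g^{a2^j}$. Summing \eqref{energy} separately for each of the $J+1$ lengths gives
\[
\sum_I\|\Delta^I\|^2\le(J+1)n .
\]

The side changes of observation $i$ give indices $t_0<\cdots<t_{K_i}$ with $|g_i^{t_{k+1}}-g_i^{t_k}|\ge1$. Each $[t_k,t_{k+1}]$ is a nonoverlapping union of dyadic intervals, with at most two of each length. By the Cauchy--Schwarz inequality, the sum of $(\Delta_i^I)^2$ over these intervals is at least $1/\{2(J+1)\}$. Different values of $k$ use different intervals, so
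\[
K_i\le2(J+1)\sum_I(\Delta^I_i)^2 .
\]
Summing over $i$ gives $\sum_iK_i\le2(J+1)^2n$, which proves (i).

(ii) Put
\[
\ell=2\lfloor n/4\rfloor,\quad M=2\lfloor\sqrt n\rfloor,\quad L=\ln(1+M/2),
\]
\[
q=\lfloor\tau_0\ell/(2M)\rfloor,\quad N=M\lfloor\tau_0L^2/57\rfloor,
\]
with $n$ large enough that $q,N\ge1$. For an integer $t$, let $\delta(t)$ be its distance to $M\mathbb{Z}$, and let $f(t)=\ln\{1+\delta(t)\}\in[0,L]$. For an integer $h\ge1$,
\[
|f(t+h)-f(t)|\le\ln(1+h/j),\quad\text{where }j=1+\min\{\delta(t),\delta(t+h)\}.
\]
Each value of $j$ arises from at most four residues $t$ modulo $M$. Therefore
\begin{equation}\label{logbump}
\sum_{t=1}^M\{f(t+h)-f(t)\}^2\le4\int_0^\infty\ln^2(1+h/x)\,dx=\frac{4\pi^2}{3}h<14h .
\end{equation}

Let $g^t\in B^{qM}$ consist of $q$ copies of each of the numbers $2\tau-2f(t-i)/L$, $i=1,\ldots,M$. Changing $t$ permutes the coordinates. Hence the norm of $g^t$ and its coordinate sum $G$ do not depend on $t$, and $|G|\le2qM\le\tau_0\ell$. By \eqref{logbump},
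\[
\ip{g^t}{g^{t+h}-g^t}=-\tfrac12\|g^{t+h}-g^t\|^2\ge-\frac{28qh}{L^2}\ge-\frac{14\tau_0\ell h}{ML^2}.
\]

Take $b\in\{-1,1\}^\ell$ with sum zero, let $R_t=\tau_0(1+t/N)/2$, and define
\[
u^t=\bigl(g^t,\ R_tb-(G/\ell)\one_\ell\bigr),\qquad t=0,\ldots,N .
\]
Each $u^t$ has sum zero. Its last $\ell$ entries have absolute value at most $2\tau_0$, so they lie in $B$. Their contribution to $\ip{u^t}{u^{t+h}-u^t}$ is
\[
\ell R_t(R_{t+h}-R_t)\ge\frac{\tau_0^2\ell h}{4N}\ge\frac{57}{4}\cdot\frac{\tau_0\ell h}{ML^2}.
\]
Since $57/4>14$, the sequence is outward.

Each of the first $qM$ coordinates reaches an endpoint of $B$ every $M/2$ steps, and the endpoints alternate. It therefore changes side at least $2N/M-1$ times. Here $qM\sim\tau_0n/4$ and $2N/M\sim\tau_0\ln^2n/114$. The vectors have at most $5n/8$ coordinates, and their number is $N+1=O(\sqrt n\ln^2n)$. After padding with zeros, either part of Theorem \ref{realize} gives a data set with exactly $n$ observations.
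\end{proof}

The proof of Theorem \ref{single} rests on the following recursion. Write $\kappa=\tau^2+(1-\tau)^2$.

\begin{lemma}\label{recursion}
Let $c_0,c_1,\ldots$ alternate between $4\tau$ and $4(1-\tau)$, in either order. If $R_0=2$ and $R_{j+1}=R_j+c_j/R_j$, then $R_k^2=4k+2\kappa\ln k+O(1)$.
\end{lemma}

\begin{proof}
We have
\[
R_k^2=4+2\sum_{j<k}c_j+\sum_{j<k}c_j^2/R_j^2,\qquad\Bigl|2\sum_{j<k}c_j-4k\Bigr|\le4 .
\]
This gives first $R_k^2\ge4k$ and then $R_k^2=4k+O(\ln k)$. Hence $R_j^{-2}=1/(4j)+O(j^{-2}\ln j)$, with a summable error. The numbers $c_j^2$ alternate about their mean $8\kappa$, so the last sum in the formula for $R_k^2$ is $2\kappa\ln k+O(1)$.
\end{proof}

\subsection*{Proof of Theorem \ref{single}.}

\begin{proof}
(i) Let $u^0,\ldots,u^k$ be scores, at decreasing thresholds, whose first coordinates alternate between the endpoints of $B$. We may assume $k\ge\tau(1-\tau)n/2$. Let $a=(1,-\frac1{n-1},\ldots,-\frac1{n-1})$ and $z^j=u^j-u^j_1a$. The vector $z^j$ has first coordinate zero and sum zero, so it is orthogonal to $a$. With $c_j=2|u_1^j|$, outwardness gives
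\[
0<\ip{u^j}{u^{j+1}-u^j}=-c_j\|a\|^2+\ip{z^j}{z^{j+1}-z^j}.
\]
Since $\|a\|\ge1$, it follows that $z^j\ne0$ and
\[
\|z^{j+1}\|>\|z^j\|+c_j/\|z^j\| .
\]
In particular, $\|z^2\|^2>2(c_0+c_1)=8$. The maps $R\mapsto R+c_j/R$ are increasing on $[2,\infty)$, so induction gives $\|z^{j+2}\|\ge R_j$. Thus $R_{k-2}^2\le4\tau(1-\tau)n$. Lemma \ref{recursion} and $\ln k=\ln n+O(1)$ now give $k\le k_n+O(1)$.

(ii) For large $m$, put $\ell=m-1$ and $a=(1,-1/\ell,\ldots,-1/\ell)\in\mathbb{R}^m$. We construct $b\in B^m$ with $b_1=0$ and sum zero. Set $\lfloor(1-\tau)\ell\rfloor$ of its last $\ell$ entries to $2\tau$ and the others to $2\tau-2$. The resulting sum lies in $(-2,0]$, and we make it zero by raising one entry of the second kind. Applying \eqref{box} to these $\ell$ entries gives $\|b\|^2\ge4\tau(1-\tau)\ell-1$.

Let $w_j$ alternate between $2\tau$ and $2\tau-2$, take $R_j$ from Lemma \ref{recursion} with $c_j=2|w_j|$, and set
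\[
u^j=w_ja+(1+1/\ell)R_j\,b/\|b\|,\qquad j=0,\ldots,k .
\]
These vectors have sum zero and first coordinate $w_j$. Since $a\perp b$ and $\|a\|^2=1+1/\ell$, for $j<l$ we have
\[
\ip{u^j}{u^l-u^j}\ge-(1+1/\ell)c_j+(1+1/\ell)^2R_j(R_{j+1}-R_j)>0 .
\]
The last $\ell$ entries of $w_ja$ have absolute value at most $2/\ell$. Hence all $u^j$ lie in $B^m$ provided that
\[
(1+1/\ell)R_k/\|b\|\le1-1/(\tau_0\ell).
\]
This holds if $R_k^2\le4\tau(1-\tau)m-C'$ for a suitable $C'(\tau)$. By Lemma \ref{recursion}, we may therefore take $k=k_m-O(1)$. Theorem \ref{realize}(i) with $m=n-2$ proves (ii).

(iii) Take the sequence from (ii), with $m\le n$, and its heights $\phi_j$ from Lemma \ref{heights}. The points $(u^j,\phi_j)$ with even $j$ lie in one affine plane, and those with odd $j$ lie in another. By \eqref{lift} they are all extreme points, so each group is the vertex set of a polygon. By Lemma \ref{polygon} and the join construction, their convex hull is an affine image of a polytope with at most $294n^{2/3}$ facets. Choose
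\[
m=n-\lceil(294n^{2/3}+1)/(1-\tau)\rceil,
\]
pad with zeros if necessary, and apply Lemma \ref{unpen}. The resulting data set has $K_1\ge k_m-O(1)=\tau(1-\tau)n-O(n^{2/3})$.
\end{proof}

\subsection*{Proof of Theorem \ref{patterns}.}

\begin{proof}
(i) For $d\in[-1,1]^n$ and $\rho\in(0,1)$, let $H(\rho)$ be the number of indices with $|d_i|>1-\rho$. Draw $\rho$ from the density $2(1-\rho)$. Then $\Pr(|d_i|>1-\rho)=d_i^2$, so $\mathbb{E}H(\rho)=\|d\|^2$. Also $\mathbb{E}(-2\ln\rho)=3$. Some $\rho=\rho(d)$ therefore satisfies $H(\rho)\ln2-2\ln\rho\le\|d\|^2\ln2+3$, and for this value
\begin{equation}\label{radius}
2^{H(\rho)}\le e^3\,2^{\|d\|^2}\rho^2\le e^3\int_{\|d\|^2}^{\|d\|^2+\rho^2}2^x\,dx .
\end{equation}

Select one vector $d(\gamma)$ with $\|d(\gamma)\|^2\le E$ for each pattern to be counted, and order these vectors by decreasing threshold. Divide the list into blocks as follows. A block begins at the first unused vector $d$ and contains all later vectors $d'$ with $\|d'\|^2<\|d\|^2+\rho^2$, where $\rho=\rho(d)$.

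Within a block, $\|d'-d\|<\rho<1$ by Lemma \ref{mono}. So $d_i'=\pm1$ is possible only if $|d_i|>1-\rho$, and then $d_i'$ has the sign of $d_i$. The block therefore has at most $2^{H(\rho)}$ members. The intervals of integration in \eqref{radius} for different blocks do not overlap, and they lie in $[0,E+1]$. The number of patterns is thus at most $e^32^{E+1}/\ln2<58\cdot2^E$.

For the whole path, consider the ranges $(n-4,n]$ and $(n-8,n-4]$ of $\|d\|^2$. Within either range, any two vectors are at distance less than $2$. No coordinate can then take both values $1$ and $-1$, so at most $2^n$ patterns occur in each range. The total is at most $2\cdot2^n+58\cdot2^{n-8}<\frac94\cdot2^n$.

(ii) Let $m=n-3$. Let $A$ be the $m\times m$ lower triangular matrix with $1$ on the diagonal and $2$ below it.

\emph{Step 1: a complementarity system.} Fix $S\subset\{1,\ldots,m\}$. Consider vectors $V,b$ supported on $S$ and vectors $\omega,\xi$ supported on its complement. We claim that, for some $t=t(S)>0$, the equations
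\begin{equation}\label{murtysys}
(AV)_i+\omega_i=3^i,\qquad(A^\top b)_i-\xi_i=t-2^i,\qquad i=1,\ldots,m,
\end{equation}
have a solution whose $2m$ free entries are all positive. For fixed $t$, both systems are triangular and nonsingular in these entries.

In the first system, induction gives $V_i+\omega_i=3^i-2\sum_{j<i}V_j\ge3^{i-1}$ and $\sum_{j\le i}V_j\le3^i$. For the second, define $\pi_i$ by $|\pi_1|=1$ and $|\pi_{i+1}|=2^i-\pi_i$, with $\pi_i>0$ exactly when $i\in S$. Induction gives $0<|\pi_i|<2^i$, so the definition is valid. Put $b_i=\max(\pi_i,0)$, $\xi_i=\max(-\pi_i,0)$ and $t=2^m+\pi_m>0$. Then equation $m$ holds. The difference of equations $i$ and $i+1$ reads $\pi_i+|\pi_{i+1}|=2^i$, which also holds. This proves the claim.

\emph{Step 2: the data.} Since $n\tau_0\ge2$, the number $n(1-2\tau)-1$ lies in $[-m,m]$. Hence there are signs $\sigma_1,\ldots,\sigma_m$ such that
\[
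\eta=\tfrac12\Bigl\{n(1-2\tau)-1-\sum_i\sigma_i\Bigr\}\in[-\tfrac12,\tfrac12].
\]
Put $a_i=1-\sigma_i\eta>0$. For $i,j\le m$, set
\[
y_i=\veps^2\sigma_ia_i2^i,\qquad x_{ij}=-\sigma_ia_iA_{ji}.
\]
Set $y_{m+1}=1$, and define $x_{m+1,j}$ by
\[
2\tau x_{m+1,j}+\sum_{i\le m}x_{ij}(\sigma_i+2\tau-1)=n\lambda\alpha-\veps3^j .
\]
The last two observations have $x_i=0$ and $y_i=0$. These data do not depend on $S$, and they remain bounded as $\veps\to0$.

\emph{Step 3: the solutions.} Given $S$, keep $t=t(S)$ and the supports from Step 1, and write $\zeta=\frac12\sum_i\sigma_iV_i/a_i$. Perturb \eqref{murtysys} to the linear system
\begin{align*}
(AV)_i+\omega_i&=3^i+\veps n\lambda(1-\alpha)b_i,\\
(A^\top b)_i-\xi_i&=t-2^i-\veps t\,(V_i/a_i+\sigma_i\zeta)/a_i .
\end{align*}
By nonsingularity, its free entries are positive and bounded for all small $\veps$, simultaneously for the finitely many sets $S$. Take
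\[
\gamma=\veps^2t,\qquad\beta=\veps^2b,\qquad\beta_0=-\gamma(\eta+\veps\zeta).
\]
The second equation gives
\[
\sigma_ir_i=\gamma(1-\veps V_i/a_i)+\veps^2a_i\xi_i,\qquad i\le m .
\]
For small $\veps$, observation $i\le m$ is therefore an inlier exactly when $i\in S$, and $d_i=\sigma_i(1-\veps V_i/a_i)$. Also $d_{m+1}=1$ and $d_{m+2}=d_{m+3}=\eta+\veps\zeta$. These values sum to $n(1-2\tau)$, so $\one^\top u=0$. The first equation gives
\[
X_j^\top u=n\lambda\alpha+\veps\{(AV)_j-3^j\}=n\lambda\{\alpha+(1-\alpha)\beta_j\}-\veps\omega_j .
\]
For $j\in S$ we have $\beta_j>0$ and $\omega_j=0$. For $j\notin S$ we have $\beta_j=0$ and $|X_j^\top u|<n\lambda\alpha$ when $\veps$ is small. Thus \eqref{kkt} holds, and the $2^m$ sets $S$ give distinct patterns on one path.
\end{proof}

\end{document}
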